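\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On the Extremality of Gaussian Projections\\ in the Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections with $1$-sub-Gaussian entries of variance $1$ satisfy the Johnson-Lindenstrauss lemma with the same sufficient dimension as Gaussian projections. This known fact compares two union bounds. We compare the projections themselves, on each data set. If a Gaussian projection preserves the squared norms on a set with tolerance $\epsilon\leq 1/2$, then so does the projection built from any such law, in the same target dimension $d$, up to an additive error that vanishes as $d$ grows. The set and the ambient dimension are arbitrary. For sign matrices with a proportion $q<1/3$ of non-zero entries, the same holds once the dimension is multiplied by $(1-q)/(2q)$, and no law with this sparsity does better. The proof uses the ultrametricity theorem of spin glass theory to reduce the comparison to an inequality between exponential moments of a single entry.
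\end{abstract}

\section{Introduction}

The distortion of a $d\times p$ matrix $A$ on a subset $T$ of the unit sphere $\Sph$ is
\[\Delta(A,T)=\sup_{x\in T}\big|\|Ax\|^2-1\big|\;.\]
When $T$ consists of the normalized differences of $n$ points, the inequality $\Delta(A,T)\leq\epsilon$ is the conclusion of the lemma of \citet{JL84}. Given a law $P$ with mean $0$ and variance $1$, we call \emph{$P$-projection} the matrix $A=U/\sqrt d$, where $U$ has iid entries of law $P$. For Gaussian entries, a union bound shows that $d\geq 8\ln(n)/(\epsilon^2-\epsilon^3)$ suffices. The worst-case order of the dimension is now known \citep{LN17,Jain26}.

Gaussian entries are expensive, and one would like to replace them at no loss. \citet{Ach01} showed that random signs keep the Gaussian guarantee, even if two thirds of them are set to zero, and \citet{Mat08} treated sub-Gaussian laws. \citet{GP25} asked which laws give exactly the Gaussian guarantee. They proved that the dimension above suffices for every $1$-sub-Gaussian law of variance $1$, and they studied the price of sparser matrices.

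Such a guarantee sees only the number of points. Gaussian projections do much better on structured data: by \citet{Gor88}, their distortion is controlled by the Gaussian width $w(T)=\E\sup_{x\in T}\la g,x\ra$, even for infinite sets such as subspaces, manifolds or sparse vectors. The real question is therefore whether a cheaper law does as well as the Gaussian law \emph{on the set at hand}, however well that may be.

Two kinds of partial answers are available. Chaining gives $\Delta(A,T)\lesssim(1+w(T))/\sqrt d$ for sub-Gaussian laws when $d\gtrsim w(T)^2$ \citep{KM05,Dir16,LMPV17}. The dependence on the sub-Gaussian norm is studied by \citet{JLPY22}, and other ensembles by \citet{BDN15} and \citet{BM22}. All these results lose a constant factor, as does comparison in the convex order \citep{vH25,DP26,Zhang26}. On the other hand, the universality theorems of \citet{OT18} are sharp, but they concern $\inf_T\|Ax\|$ and their errors depend on $p$. These authors point out that $\sup_T\|Ax\|$ is not universal. Indeed, if $T$ is the canonical basis and $p$ is exponential in $d$, the distortion is governed by the large deviations of a single column, which depend on more than the first moments of $P$.

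Our first result is that, although universality fails, it can only fail in the favourable direction. For every $1$-sub-Gaussian law of variance $1$ and every set on which the Gaussian distortion is at most $1/2$, the distortion is at most the Gaussian one, up to an error that tends to $0$ as $d\to\infty$, uniformly in $p$ and $T$. Our second result is the exact price of sparsity in the same strong sense: a proportion $q\leq1/3$ of non-zero entries costs a factor $(1-q)/(2q)$ in the dimension.

The proof replaces the rows one at a time, as in Lindeberg's method \citep{Cha06}, in a soft maximum over $T$. A single replacement can go the wrong way: $\E\max(X_1^2,X_2^2)$ equals $5/3$ for Achlioptas' law and only $1+2/\pi$ for the Gaussian law. However, after a negligible perturbation, the measure that the other rows induce on $T$ is close to a Ruelle cascade, by the theorem of \citet{Pan13a}. Against a cascade, the effect of a row is an iterated exponential moment, and sub-Gaussianity is exactly what is needed to bound it. Evaluating one new row in this way is the cavity method \citep{ASS03}. The same class of laws plays a parallel role in the large deviations of Wigner matrices \citep{GH20}.

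Section~\ref{sec:subg} contains the one-dimensional inequality and the main theorem. Section~\ref{sec:sparse} deals with sparse matrices and with the limits of the comparison. Section~\ref{sec:gordon} records a converse to Gordon's inequality that comes out of the argument. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Sub-Gaussian projections of arbitrary sets}\label{sec:subg}

Throughout, $P$ has mean $0$ and variance $1$, $X$ has law $P$, and $g$ is a standard Gaussian variable or vector. We call $P$ $\sigma$-sub-Gaussian if $\E e^{\lambda X}\leq e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\R$.

\subsection{Joint exponential moments of an entry and its square}

For $\kappa\geq1$, we say that $P$ \emph{has cost $\kappa$} if, for all $\lambda\in\R$ and $|t|<1/(2\kappa)$,
\begin{equation}\label{eq:cost}
\ln\E\, e^{\lambda X+t(X^2-1)}\leq \frac{\kappa\lambda^2}{2(1-2\kappa|t|)}-|t|-\frac{\ln(1-2\kappa|t|)}{2\kappa}\;.
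\end{equation}
The last two terms add up to $\sum_{j\geq2}(2\kappa)^{j-1}|t|^j/j$, so the right-hand side increases with $\kappa$ and $|t|$. For the Gaussian law, $\kappa=1$ and $t\geq0$, it is an equality. A law of cost $\kappa$ is $\sqrt\kappa$-sub-Gaussian. Conversely, every sub-Gaussian law has some finite cost, by the Cauchy-Schwarz inequality.

\begin{proposition}\label{prop:one}
Every $1$-sub-Gaussian law of variance $1$ has cost $1$.
\end{proposition}

\subsubsection{Proof for positive $t$}
We linearize the square, as do \citet{HKZ12} and \citet{GP25}:
\[\E e^{\lambda X+tX^2}=\E e^{(\lambda+\sqrt{2t}\,g)X}\leq\E e^{(\lambda+\sqrt{2t}\,g)^2/2}=(1-2t)^{-1/2}e^{\lambda^2/(2(1-2t))}\;.\]

\subsubsection{Proof for negative $t$}
The negative exponential moments of $X^2$ may exceed the Gaussian ones \citep{GP25}. This is why (\ref{eq:cost}) compares them with the \emph{positive} ones. Let $0<t<1/2$ and $Y=X^2-1$. Expanding the sub-Gaussian inequality at $0$ gives $\E X^3=0$ and $\E X^4\leq3$, so that $\E Y=\E XY=0$ and $\E Y^2\leq2$.

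Let $\ell(x)=\cosh\lambda+x\sinh\lambda$. By convexity, $e^{\lambda X}-\ell(X)$ has the sign of $Y$, while $e^{-tY}-1$ has the opposite sign. Hence
\[\E\big[e^{\lambda X}(e^{-tY}-1)\big]\leq\E\big[\ell(X)(e^{-tY}-1)\big]=\E\big[\ell(X)(e^{-tY}-1+tY)\big]\;.\]
The function $(1-u/3)(e^u-1-u)-u^2/2$ is concave and vanishes at $0$ together with its derivative. Therefore $0\leq e^{-tY}-1+tY\leq t^2Y^2/(2(1+tY/3))$. Moreover $X\tanh\lambda\leq tX^2/3+3\lambda^2/(4t)$ and $Y\geq-1$, which give
\[\frac{\ell(X)}{1+tY/3}\leq\frac{1+3\lambda^2/(4t)}{1-t/3}\cosh\lambda\;.\]
As $\E e^{\lambda X}$ and $\cosh\lambda$ are both at most $e^{\lambda^2/2}$, we obtain
\[\ln\E e^{\lambda X-tY}\leq\frac{\lambda^2}2+\frac{t^2+3t\lambda^2/4}{1-t/3}\leq\frac{\lambda^2}{2}+t\lambda^2+\frac{t^2}{1-t}\;.\]
This is at most the right-hand side of (\ref{eq:cost}) with $\kappa=1$.\qed

\subsection{Application to arbitrary sets}

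\begin{theorem}\label{thm:main}
Let $P$ have cost $\kappa$; for instance, let $P$ be $1$-sub-Gaussian and $\kappa=1$. For every $\eta>0$ there is $d_0=d_0(P,\eta)$ such that the following holds for all $d\geq d_0$, all $p$, all non-empty $T\subset\Sph$ and all $\epsilon\in(0,1/2]$. If the Gaussian projection $G$ with $\lfloor d/\kappa\rfloor$ rows satisfies
\[\P\Big(\sup_{x\in T}\|Gx\|^2\leq1+\epsilon\Big)\geq\frac12\;,\]
then the $P$-projection $A$ with $d$ rows satisfies $\P\big(\Delta(A,T)\leq\epsilon+\eta\big)\geq1-\eta$.
\end{theorem}

The hypothesis holds in particular if $\Delta(G,T)\leq\epsilon$ with probability $1/2$. Thus any bound on the Gaussian distortion, however it was obtained, transfers with its constant to random signs, to the uniform law and to Achlioptas' law. For example, Gordon's inequality shows that the conclusion holds as soon as $d\geq d_0$ and
\[\lfloor d/\kappa\rfloor\geq\bigg(\frac{w(T)+2}{\sqrt{1+\epsilon}-1}\bigg)^2\;.\]
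The theorem says more than this, since Gordon's bound overestimates the dimension needed for generic finite sets by a factor close to $2$ when $\epsilon$ is small.

The error $\eta$ is additive, so the result is meant for a fixed tolerance and large sets. The threshold $d_0$ comes from a compactness argument and is not explicit.

\section{Sparse random projections}\label{sec:sparse}

\subsection{The cost of sparsity}
Let $P_q=\frac q2\delta_{-1/\sqrt q}+(1-q)\delta_0+\frac q2\delta_{1/\sqrt q}$, the law used by \citet{Ach01} and \citet{LHC06}. For $q\geq1/3$ it is $1$-sub-Gaussian \citep{GP25}, and hence has cost $1$.

\begin{theorem}\label{thm:sparse}
For $0<q\leq1/3$, the law $P_q$ has cost $\kappa=(1-q)/(2q)$. In particular, Theorem~\ref{thm:main} applies with this value of $\kappa$.
\end{theorem}

\begin{proof}
Tilting $P_q$ by $e^{tx^2}$ gives a symmetric law with the same atoms, whose mass outside $0$ is $q/D(t)$, where $D(t)=q+(1-q)e^{-t/q}$. For $t\geq0$ we have $1\geq D(t)\geq1-2\kappa t$. For $t\leq0$, Jensen's inequality gives $D(t)\geq e^{(1-q)|t|/q}$, so that $0\leq(1/D)'=2\kappa e^{|t|/q}/D^2\leq2\kappa$. In both cases,
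\begin{equation}\label{eq:D}
\Big|\frac1{D(t)}-1\Big|\leq\frac1{1-2\kappa|t|}-1\;.
\end{equation}
The derivative of $\ln\E e^{t(X^2-1)}$ is $1/D(t)-1$. Integrating (\ref{eq:D}) proves (\ref{eq:cost}) for $\lambda=0$.

It remains to add the log-Laplace transform of the tilted law. For $q'\in[0,1]$ we have $1-q'+q'\cosh\mu\leq\exp(\max\{q',1/3\}\mu^2/2)$, by the case $q'\geq1/3$ and monotonicity in $q'$. This transform is therefore at most
\[\frac{\lambda^2}2\max\Big\{\frac1{D(t)},\frac1{3q}\Big\}\leq\frac{\kappa\lambda^2}{2(1-2\kappa|t|)}\;.\qedhere\]
\end{proof}

\subsection{Limits of the comparison}

\begin{theorem}\label{thm:limit}
Let $P$ be sub-Gaussian and $\Lambda(\lambda)=\ln\E e^{\lambda X}$. If the implication in Theorem~\ref{thm:main} holds for $P$ and some $\kappa\geq1$, then
\[\kappa\geq\frac{\E X^4-1}2\qquad\text{and}\qquad\E\,\Lambda(\lambda X)\leq\frac{\kappa\lambda^2}2\quad\text{for all }\lambda\in\R\;.\]
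\end{theorem}

If $\P(X\neq0)\leq q$, then $\E X^4\geq1/q$. The first condition thus shows that the factor in Theorem~\ref{thm:sparse} is optimal, for $P_q$ and among all sub-Gaussian laws that are as sparse.

The second condition shows that sub-Gaussianity cannot be replaced by an assumption on the kurtosis. Let $X$ be symmetric, with $|X|=M\geq2$ with probability $M^{-5}$ and $|X|$ constant otherwise. Then $\E X^4\leq1+1/M$, but $\E\Lambda(\lambda X)\geq\Lambda(\lambda/2)\geq\lambda M/2-\ln(2M^5)$. This forces $\kappa\geq M^2/(8\ln(2M^5))$.

Some restriction on $\epsilon$ is also necessary. Take $p=25d$ and $T=\{\pm p^{-1/2}\}^p$. Gordon's inequality bounds $\sup_T\|Gx\|^2$ by $(1+5\sqrt{2/\pi})^2+o(1)<24.9$ with high probability. For random signs, choosing $x$ proportional to a row gives $\|Ax\|^2\geq25$. Such points are the retrieval states of the Hopfield model \citep{AGS85}. We use the assumption $\epsilon\leq1/2$ to rule them out, and we do not know whether it can be relaxed to $\epsilon<1$.

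\section{En passant: a converse to Gordon's inequality}\label{sec:gordon}

Let $G_k$ be a $k\times p$ matrix with iid standard Gaussian entries, and set
\[\gamma_k(T)=\frac1k\,\E\sup_{x\in T}\|G_kx\|^2-1\geq0\;.\]
By Jensen's inequality, $\gamma_k(T)$ is non-increasing in $k$ and $k\gamma_k(T)$ is non-decreasing. Gaussian concentration gives $\sup_T\|G_kx\|=\sqrt{k(1+\gamma_k(T))}+O_\P(1)$, and Gordon's inequality reads $\gamma_k(T)\leq2w(T)/\sqrt k+(w(T)^2+1)/k$. Our method gives a lower bound with the same linear term.

\begin{proposition}\label{prop:converse}
Let $c_0=0.136$. As $k\to\infty$, uniformly in $p$ and $T\subset\Sph$,
\[\gamma_k(T)\geq\frac{2w(T)}{\sqrt k}-c_0-o(1)\;.\]
\end{proposition}

This is proved in Section~\ref{sec:cells} and used in Section~\ref{sec:spikes}. The value $1/2$ in Theorem~\ref{thm:main} comes from the inequality $1/2+c_0<2/\pi$.

\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:limit}}\label{sec:proofs}

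In Sections~\ref{sec:cascades}--\ref{sec:spikes}, $P$ has cost $\kappa$, $d'=\lfloor d/\kappa\rfloor$, and $U_1,\dots,U_d$ are the rows of $U$. All terms $o(1)$ and $o_\P(1)$ refer to $d\to\infty$ and are uniform in $p$ and $T$. By approximation, we may take $T$ finite. We write $[z]_L=\max(-L,\min(z,L))$, coordinatewise for vectors.

We first compare one row against a cascade, and deduce the theorem for truncated norms and sets of size $e^{O(d)}$. We then remove the restriction on the size, and finally the truncation.

\subsection{One row against a cascade}\label{sec:cascades}

A \emph{cascade} is a finite sequence of independent increments $\xi_1,\dots,\xi_n$, together with exponents $0\leq m_1\leq\dots\leq m_n\leq1$. Each $\xi_i$ is distributed as $\sqrt{v_i}\,X$ or $\sqrt{v_i}\,g$, and $\sum v_i=1$. We set
\[\Phi_P(F)=\mathcal T_1\cdots\mathcal T_nF(0)\;,\qquad\mathcal T_iF(z)=\frac1{m_i}\ln\E\,e^{m_iF(z+\xi_i)}\;,\]
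with $\mathcal T_iF(z)=\E F(z+\xi_i)$ if $m_i=0$. Consecutive increments with the same exponent can be merged. Let $\Phi_G$ be the same functional with all increments Gaussian. Let $m(\cdot)$ be the step function on $[0,1]$ that takes the value $m_i$ on consecutive intervals of lengths $v_i$. Then $\Phi_G(F)$ depends only on $m(\cdot)$, and is non-decreasing in $m(\cdot)$ by Jensen's inequality.

This functional has a probabilistic meaning \citep{Rue87}. Suppose that, after merging, the increments are $\xi_0,\dots,\xi_{r+1}$ and the exponents are $0<m_1<\dots<m_r<1$, with $m_0=0$ and $m_{r+1}=1$; some increments may be zero. The Ruelle probability cascade is a random probability measure, with positive weights, on the leaves of the infinitely branching tree of depth $r$. Attach an independent copy of $\xi_l$ to every node of depth $l\leq r$. Let $z$ be the sum of these variables along the path to a leaf, plus $\xi_{r+1}$, and let $\la\cdot\ra$ average over the leaf and over $\xi_{r+1}$. Then
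\begin{equation}\label{eq:rpc}
\Phi_P(F)=\E\ln\la e^{F(z)}\ra
\end{equation}
for continuous $F$ with $-C(1+z^2)\leq F(z)\leq C(1+|z|)$; see \citet[Section~2.3]{Pan13b}.

\begin{lemma}\label{lem:cascade}
Let $\beta,\eta>0$. If $L$ is large enough, depending on $\beta,\eta,\kappa$, then every cascade satisfies
\begin{equation}\label{eq:casc}
\Phi_P(\beta f)\leq\kappa^{-1}\Phi_G\big(\kappa\beta(z^2-1)\big)+\beta\eta
\end{equation}
for $f(z)=\pm([z]_L^2-1)$. If $P$ is Gaussian and $\kappa=1$, the same holds for $f(z)=2[z]_L-c_0$.
\end{lemma}

\begin{proof}
We first prove (\ref{eq:casc}) with $L=\infty$ and $\eta=0$. Let $s(t)=2\kappa\beta\int_t^1m$. The first term on the right of (\ref{eq:casc}) is the Gaussian recursion for $\beta(z^2-1)$ with exponents $\kappa m_i$. Computing the Gaussian integrals, the coefficient of $z^2$ at time $t$ is $\beta/(1-s(t))$, and
\begin{equation}\label{eq:gauss}
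\kappa^{-1}\Phi_G\big(\kappa\beta(z^2-1)\big)=\beta\int_0^1\frac{s(t)}{1-s(t)}\,dt
\end{equation}
if $s(0)<1$. If $s(0)\geq1$ the left-hand side is infinite, so assume that $s(0)<1$.

Consider the increment that occupies $[t-v,t]$, with exponent $m>0$, and let $F(z)=a(z^2-t)+c$. We have
\[F(z+\sqrt vX)=a\big(z^2-(t-v)\big)+c+2az\sqrt v\,X+av(X^2-1)\;.\]
Both $P$ and the Gaussian law have cost $\kappa$. So if $2\kappa m|a|v<1$, then (\ref{eq:cost}) gives $\mathcal TF(z)\leq a'(z^2-(t-v))+c'$, where
\[a'=a+b\;,\qquad b=\frac{2\kappa ma^2v}{1-2\kappa m|a|v}\;,\qquad c'=c+b(t-v)-|a|v-\frac{\ln(1-2\kappa m|a|v)}{2\kappa m}\;.\]
If $m=0$, then $a'=a$ and $c'=c$. For $a>0$, these formulas are exact for a Gaussian increment with exponent $\kappa m$. Now $b$ and $c'-c$ increase with $|a|$, and $|a'|\leq|a|+b$. Start from $t=1$, $a=\pm\beta$ and $c=0$. By induction, $|a|$ and $c$ stay below their values in the Gaussian recursion, which also ensures that $2\kappa m|a|v<1$ at each step. At $t=0$ and $z=0$ only $c$ remains, which proves the claim for $\pm(z^2-1)$.

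In the linear case, $\Phi_G(\beta(2z-c_0))=\beta(s(0)-c_0)$. Since $m$ is non-decreasing, $s$ is concave and $s(t)\geq s(0)(1-t)$. So (\ref{eq:gauss}) is at least $\beta\sum_{j\geq1}s(0)^j/(j+1)$. We conclude because the maximum of $s/2-s^2/3-s^3/4$ on $[0,1]$ is $0.1355\ldots<c_0$.

We now truncate. For $[z]_L^2-1\leq z^2-1$ there is nothing to prove. In the other two cases, let $W$ and $W_L$ be the values of $\la e^{\beta f(z)}\ra$ without and with truncation. Under $\E\la\cdot\ra$, the variable $z$ is $\sqrt\kappa$-sub-Gaussian, so $\E|W-W_L|\to0$ as $L\to\infty$, uniformly over cascades. Since $\beta\la f\ra\leq\ln W\leq W$, and likewise for $W_L$, both logarithms are uniformly bounded in $L^2$. Hence $\E|\ln W-\ln W_L|\to0$ uniformly, and (\ref{eq:rpc}) concludes.
\end{proof}

\subsection{Sets of exponential size}\label{sec:finite}

We use two facts about the identities of \citet{GG98}.

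\medskip\noindent\textbf{Perturbation} \citep[Theorem~3.2]{Pan13b}. For each $d$, let $\Sigma$ be a finite set, $R(x,x')$ a positive semidefinite kernel on $\Sigma$ with unit diagonal, and $H$ a random function on $\Sigma$. Let $h=\sum_{j\geq1}2^{-j}u_jh_j$, where the $h_j$ are centered Gaussian processes with covariance $R^j$, independent of each other and of $H$. Let $\la\cdot\ra$ be the average over iid samples $x^1,x^2,\dots$ from the probability measure proportional to $e^{H+\nu h}$, and put $R_{ll'}=R(x^l,x^{l'})$. Assume that $\nu\to\infty$, and that $\varphi=\ln\sum_\Sigma e^{H+\nu h}$ satisfies $\E|\varphi-\E\varphi|=o(\nu^2)$ uniformly in $u\in[0,3]^{\mathbb N}$. Then, for $j\geq1$, $n\geq2$ and any bounded function $\psi$ of $(R_{ll'})_{l,l'\leq n}$,
\begin{equation}\label{eq:GG}
\Big|\E\la\psi R_{1,n+1}^j\ra-\frac1n\E\la\psi\ra\,\E\la R_{12}^j\ra-\frac1n\sum_{l=2}^n\E\la\psi R_{1l}^j\ra\Big|
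\end{equation}
tends to $0$ on average over $u$ uniform in $[1,2]^{\mathbb N}$. The reference states this for the discrete cube, but its proof uses only the unit diagonal.

\medskip\noindent\textbf{Structure} \citep[Section~2.4]{Pan13b}. Let $(R_{ll'})$ be a positive semidefinite array with unit diagonal, whose law is invariant under permutations of the indices, and for which all the expressions (\ref{eq:GG}) vanish. Then $R_{12}\geq0$, and the array is ultrametric \citep{Pan13a}. Let $\theta$ be a non-decreasing step function such that $\theta(R_{12})$ takes the values $q_0<\dots<q_r$ with positive probability. Then $(\theta(R_{ll'}))_{l\neq l'}$ has the law of $(q_{l\wedge l'})_{l\neq l'}$. Here $l\wedge l'$ is the depth of the last common ancestor of the $l$-th and $l'$-th iid leaves drawn from the Ruelle cascade with exponents $m_i=\P(\theta(R_{12})<q_i)$, $1\leq i\leq r$.

\begin{lemma}\label{lem:finite}
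Let $f$ be bounded and Lipschitz, and assume that (\ref{eq:casc}) holds for every cascade. For fixed $K>0$ and all $T\subset\Sph$ with $|T|\leq e^{Kd}$,
\[\E\max_{x\in T}\frac1d\sum_{i=1}^df(\la U_i,x\ra)\leq\gamma_{d'}(T)+\eta+\frac K\beta+o(1)\;.\]
\end{lemma}

\begin{proof}
Suppose that, along a sequence of dimensions and sets, the left-hand side exceeds $\gamma_{d'}(T)+\eta+K/\beta$ by $4\delta>0$. We pass to subsequences freely, and we may enlarge $p$.

\medskip\noindent\textbf{Step 1: a normal form.}
Let $j_1(x),j_2(x),\dots$ be the indices of the coordinates of $x$ by decreasing magnitude. Choose $k_d\to\infty$ with $(k_d(2k_d+1))^{k_d}\leq\sqrt d$. Classify the points by the values $x_{j_a(x)}$, $a\leq k_d$, rounded to multiples of $1/k_d$. Colour the indices independently and uniformly with $k_d$ colours, as in \citet{AYZ95}, and call $x$ well coloured if $j_a(x)$ has colour $a$ for every $a\leq k_d$. This has probability $k_d^{-k_d}$.

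There are thus a colouring and a class whose well-coloured points contain the maximizer with probability at least $d^{-1/2}$. By the Efron-Stein inequality, the maximum over any fixed set has variance $O(1/d)$. By Chebyshev's inequality, restricting $T$ to these points lowers the expected maximum by $O(d^{-1/4})$. It does not increase $\gamma_{d'}(T)$.

We may assume that the $a$-th rounded value converges to a limit $\alpha_a$, for each $a$. Then $\sum_a\alpha_a^2\leq1$. Given $\varrho>0$, fix $k$ with $\sum_{a>k}\alpha_a^2\leq\varrho^2$, and put $\alpha_0^2=1-\sum_{a\leq k}\alpha_a^2$. Modify each $x$ as follows. Set its $k$ largest coordinates to $\alpha_1,\dots,\alpha_k$. Delete those of rank between $k+1$ and a bound that tends to infinity slowly. Restore the unit norm by shrinking the remaining part, or by adding a flat vector on many new coordinates. For large $d$, this moves $x$ by at most $2\varrho$, to a unit vector of the form
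\begin{equation}\label{eq:normal}
\sum_{a=1}^k\alpha_ae_{j_a(x)}+\alpha_0\,y(x)\;,\qquad\|y(x)\|=1\;,\quad\max_x\|y(x)\|_\infty\to0\;.
\end{equation}
A sub-Gaussian union bound over the $e^{Kd}$ displacements shows that their largest image under $U$ or $G_{d'}$ has norm $O(\varrho\sqrt d)$ in $L^2$. So both sides of our inequality move by $O(\varrho)$. Taking $\varrho$ small, we may assume that all points have the form (\ref{eq:normal}) and that the excess is at least $3\delta$.

For two points, let $r_0=\la y(x),y(x')\ra$ and $r_a=\mathbf 1\{j_a(x)=j_a(x')\}$ for $1\leq a\leq k$. Define
\[R(x,x')=\frac{\sum_{a=0}^k3^ar_a}{\sum_{a=0}^k3^a}\;.\]
This kernel is positive semidefinite with unit diagonal. The formula is injective on $[-1,1]\times\{0,1\}^k$, so $r_a=\rho_a(R)$ for continuous functions $\rho_a$ on its compact range.

\medskip\noindent\textbf{Step 2: interpolation.}
Let $g_i$ be standard Gaussian vectors and $B_i$ Bernoulli variables of mean $1/\kappa$, all independent. Let $\nu=d^{3/8}$, and let $F_n$ be the expectation, also over $u$, of
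\[\ln\sum_{x\in T}\exp\Big(\beta\sum_{i\leq n}f(\la U_i,x\ra)+\kappa\beta\sum_{n<i\leq d}B_i\big(\la g_i,x\ra^2-1\big)+\nu h(x)\Big)\;.\]
By Jensen's inequality, the term $\nu h$ adds between $0$ and $O(\nu^2)=o(d)$ to this expectation. Let $N=\sum_iB_i$. The monotonicity properties of Section~\ref{sec:gordon} give $N\gamma_N\leq\max(N,d')\gamma_{d'}$, and $\gamma_{d'}(T)=O(1)$. Hence $F_0\leq Kd+\beta d\,\gamma_{d'}(T)+o(d)$. Also $F_d\geq\beta\,\E\max_x\sum_if(\la U_i,x\ra)$. Therefore $F_n-F_{n-1}\geq\beta(\eta+2\delta)$ for some $n=n(d)$.

Let $\la\cdot\ra$ be the Gibbs average defined by the exponent above without its $n$-th row. Then $F_n-F_{n-1}$ is the mean, over $u$ and $(B_i)_{i>n}$, of
\begin{equation}\label{eq:gain}
\E\ln\big\la e^{\beta f(\la U_n,x\ra)}\big\ra-\kappa^{-1}\,\E\ln\big\la e^{\kappa\beta(\la g_n,x\ra^2-1)}\big\ra\;.
\end{equation}
Fix values of the $B_i$ for which the mean over $u$ is at least $\beta(\eta+2\delta)$. The logarithm of the partition function then has variance $O(d)$. This follows from the Efron-Stein inequality for the bounded terms and the Gaussian Poincar\'e inequality for the others, since $\E\max_T\|G_dx\|^2=O(d)$. As $\sqrt d=o(\nu^2)$, the perturbation theorem applies.

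The second expectation in (\ref{eq:gain}) is non-negative, so (\ref{eq:gain}) is at most $\beta\|f\|_\infty$. It is therefore at least $\beta(\eta+\delta)$ on a set of $u$ whose measure is bounded below. We can choose $u=u(d)$ in this set so that (\ref{eq:GG}) tends to $0$ for all $j$ and all monomials $\psi$. Along a subsequence, the array $(R_{ll'})$ converges in law, and the structure theorem applies to its limit. Let $\zeta$ be the limiting law of $R_{12}$.

\medskip\noindent\textbf{Step 3: the overlaps are synchronized.}
We claim that every $\rho_a$, $0\leq a\leq k$, is non-negative and non-decreasing on the support of $\zeta$. This is a simple case of the synchronization of \citet{Pan15}.

Let $q<q'$ be in the support, and apply the structure theorem with a fine step function. For each $M$, with positive probability, $2M$ samples form two groups of size $M$, with overlaps close to $q'$ within each group and close to $q$ across groups. The array $(\rho_a(R_{ll'}))$ is positive semidefinite. Test it against the vector equal to $1$ on one group and $-1$ on the other. Refining the step function and letting $M\to\infty$ gives $\rho_a(q')\geq\rho_a(q)$. A single group with overlaps close to $q$ similarly gives $\rho_a(q)\geq0$.

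\medskip\noindent\textbf{Step 4: the limit of (\ref{eq:gain}).}
Let $F$ be bounded and Lipschitz, and consider samples $x^1,\dots,x^M$. Remove from the vectors $y(x^l)$ the at most $Mk$ coordinates $j_a(x^{l'})$, which changes them by $o(1)$ in norm. By Lindeberg's central limit theorem, the law of $(\la U_n,x^l\ra)_{l\leq M}$ is then close, uniformly in the samples, to that of
\[z_l=\sum_{a=1}^k\alpha_aX_{a,l}+\alpha_0Z_l\;.\]
Here $Z$ is Gaussian with covariance $(\rho_0(R_{ll'}))$ and is independent of the $X_{a,l}$, which have law $P$. We have $X_{a,l}=X_{a,l'}$ when $\rho_a(R_{ll'})=1$, and these variables are otherwise independent. Independence for different values of $a$ is what the colouring provides.

It follows that $\E\la e^{F(\la U_n,x\ra)}\ra^M$ is, up to $o(1)$, the expectation of a continuous function of $(R_{ll'})_{l,l'\leq M}$. Approximating the logarithm by polynomials, we see that $\E\ln\la e^{F(\la U_n,x\ra)}\ra$ has a limit $\mathcal L_P(F)$. This limit depends continuously on the law of the array. The same applies to the Gaussian row, with a limit $\mathcal L_G(F)$.

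For $q$ in the support of $\zeta$, let $\theta_j(q)$ be the largest point of the support not exceeding $2^{-j}\lceil2^jq\rceil$. Then $\theta_j(q)$ decreases to $q$. The array $(\theta_j(R_{ll'}))$ comes from a Ruelle cascade with levels $q_0<\dots<q_r$. By Step~3, its field $(z_l)$ is a sum of independent increments along the tree. The increment at depth $i$ is
\[\sum_{1\leq a\leq k:\ \rho_a(q_{i-1})=0,\ \rho_a(q_i)=1}\alpha_aX_a+\alpha_0\sqrt{\rho_0(q_i)-\rho_0(q_{i-1})}\;g\;,\qquad0\leq i\leq r+1\;,\]
where the $X_a$ are independent copies of $X$, with the conventions $\rho_a(q_{-1})=0$ and $\rho_a(q_{r+1})=1$. The last increment is drawn afresh for each sample. We have obtained a cascade in the sense of Section~\ref{sec:cascades}. By (\ref{eq:rpc}), its functionals satisfy $\Phi_P^j(F)\to\mathcal L_P(F)$ and $\Phi_G^j(F)\to\mathcal L_G(F)$ as $j\to\infty$.

The exponent function of this cascade is, for almost every $t$,
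\[m^j(t)=\P\Big(\sum_{a=0}^k\alpha_a^2\,\rho_a(\theta_j(R_{12}))\leq t\Big)\;.\]
It is non-decreasing in $j$, so $\Phi_G^j(F)\leq\mathcal L_G(F)$ for every $j$. Let $Q_L(z)=\kappa\beta([z]_L^2-1)$. By (\ref{eq:casc}) and monotone convergence,
\[\Phi_P^j(\beta f)\leq\kappa^{-1}\sup_L\Phi_G^j(Q_L)+\beta\eta\leq\kappa^{-1}\sup_L\mathcal L_G(Q_L)+\beta\eta\;.\]
As $j\to\infty$, the left-hand side tends to the limit of the first expectation in (\ref{eq:gain}). Each $\mathcal L_G(Q_L)$ is at most the lower limit of the second one. So the upper limit of (\ref{eq:gain}) is at most $\beta\eta$, contradicting Step~2.
\end{proof}

We apply Lemmas~\ref{lem:cascade} and~\ref{lem:finite} with $\beta=K/\eta$, and use again that the maximum has variance $O(1/d)$. For every $L$ large enough in terms of $K,\eta,\kappa$, and every $T$ with $|T|\leq e^{Kd}$, we get
\begin{equation}\label{eq:trunc}
\max_{x\in T}\Big|\frac{\|[Ux]_L\|^2}d-1\Big|\leq\gamma_{d'}(T)+3\eta\qquad\text{with probability }1-o(1)\;.
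\end{equation}
For the linear function, the truncation can be removed at once. Indeed,
\[\E\max_{x\in T}\frac1d\sum_{i=1}^d\big(\la g_i,x\ra-[\la g_i,x\ra]_L\big)\leq\frac1\lambda\Big(K+\ln\E e^{\lambda(g-[g]_L)}\Big)\;,\]
which is arbitrarily small if $\lambda$, and then $L$, are large. Hence, for $|T|\leq e^{Kd}$,
\begin{equation}\label{eq:lin}
2w(T)/\sqrt d-c_0\leq\gamma_d(T)+o(1)\;.
\end{equation}

\subsection{Arbitrary sets}\label{sec:cells}

Recall that $Y$ is dominated by $Y'$ in the convex order if $\E\phi(Y)\leq\E\phi(Y')$ for all convex $\phi$. We use the theorem of \citet{Zhang26} that every $1$-sub-Gaussian variable is dominated by $\sqrt{\pi/2}\,g$. The exact constant serves only to reach the value $\epsilon=1/2$.

\begin{lemma}\label{lem:cx}
Let $u\in\R^d$ with $\|u\|\leq1$, and let $B\subset\R^p$ lie in the ball of radius $r$. The bound
\[\P\Big(\sup_{y\in B}\la u,Uy\ra>\sigma\big(w(B)+r\sqrt{2t}\big)\Big)\leq e^{-t}\qquad(t>0)\]
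holds with $\sigma=\sqrt{\pi\kappa/2}$. It holds with any given $\sigma>\sqrt\kappa$ if $\|u\|_\infty$ is small enough in terms of $P$ and $\sigma$.
\end{lemma}

\begin{proof}
The coordinates of $U^Tu$ are iid copies of a $\sqrt\kappa$-sub-Gaussian variable $Y$. It suffices to dominate $Y$ by $\sigma g$. We can then replace the coordinates one by one in the convex function $\exp(\lambda\sup_B\la\cdot,y\ra)$, and conclude by Gaussian concentration and Markov's inequality.

The first case is the theorem just quoted. In the second, Jensen's inequality lets us add small coordinates to $u$ until $\|u\|=1$. We must check that $\E(\pm Y-t)_+\leq\E(\sigma g-t)_+$ for $t\geq0$. For $t$ above some $t_0(\kappa,\sigma)$, this follows by integrating $\P(\pm Y>t)\leq e^{-t^2/(2\kappa)}\leq\P(\sigma g>t)$. On $[0,t_0]$, the central limit theorem shows that $\E(\pm Y-t)_+$ converges uniformly to $\E(g-t)_+$ as $\|u\|_\infty\to0$. This limit is strictly smaller than $\E(\sigma g-t)_+$.
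\end{proof}

Let $U_S$ be the submatrix formed by a set $S$ of rows. Taking $u$ in a $\delta$-net of the unit sphere of $\R^S$ gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:net}
\sup_{y\in B}\|U_Sy\|\leq\frac{\sqrt{\pi\kappa/2}}{1-\delta}\Big(w(B)+r\sqrt{2t+2|S|\ln(3/\delta)}\Big)\;.
\end{equation}
We measure the spread-out part of a vector $y\in\R^d$ by the norm
\[N_L(y)=\sup\big\{\la u,y\ra:\ \|u\|\leq1,\ \|u\|_\infty\leq L/\sqrt d\big\}\;.\]

\begin{lemma}\label{lem:all}
Fix $L>0$, and let $T\subset\Sph$ satisfy $w(T)\leq3\sqrt d$. Put $\gamma=\gamma_{d'}(T)$.
\begin{enumerate}
\item[(a)] We have $\sup_TN_L(Ux)^2/d\leq1+\gamma+o_\P(1)$.
\item[(b)] If $\gamma\leq2/3$, then $\inf_T\|Ux\|^2/d\geq1-\gamma-o_\P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:all} and of Proposition~\ref{prop:converse}]
Fix a small $\delta>0$. We write $\omega$ for quantities that depend only on $\delta$ and $\kappa$ and tend to $0$ with $\delta$.

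\medskip\noindent\textbf{Cutting $T$ into cells.}
The majorizing measure theorem \citep{Tal14} provides increasing partitions $\mathcal A_n$ of $T$, with $|\mathcal A_n|\leq2^{2^n}$, such that
\[\sum_n2^{n/2}\operatorname{diam}A_n(x)\leq C_1w(T)\qquad\text{for all }x\in T\;.\]
Here $A_n(x)$ is the element of $\mathcal A_n$ that contains $x$, and $C_1$ is absolute. Among the first $\lceil3C_1/\delta\rceil$ integers $n$ with $2^n\geq d$, there is one with $2^{n/2}\operatorname{diam}A_n(x)\leq\delta\sqrt d$. Let $n(x)$ be the first. The sets $A_{n(x)}(x)$ partition $T$ into at most $e^{Kd}$ cells, where $K=K(\delta)$.

Each cell $C$ has a level $\ell_C=2^{n(x)}\geq d$ and a diameter $r_C$, and
\[r_C\sqrt{\ell_C}\leq\delta\sqrt d\;,\qquad\sum_Ce^{-\ell_C}=o(1)\;.\]
Choose a point $x_C$ in each cell. With probability $1-o(1)$, the following hold for all cells:
\begin{align}
\sup_{x\in C}N_L\big(U(x-x_C)\big)&\leq\sqrt\kappa\,w(C)+\omega\sqrt d\;,\label{eq:c1}\\
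\sup_{x\in C}\|G_{d'}x\|&\geq(1-\delta)\|G_{d'}x_C\|+w(C)-\omega\sqrt d\;,\label{eq:c2}\\
\sup_{x\in C}\la g,x-x_C\ra&\leq w(C)+\omega\sqrt d\;.\label{eq:c3}
\end{align}
For (\ref{eq:c1}), apply Lemma~\ref{lem:cx} with $B=C-x_C$, $\sigma=\sqrt\kappa+\delta$ and $t=\ell_C+d\ln(3/\delta)$, to every $u$ in a $\delta$-net of the set that defines $N_L$. Passing to the net costs $\delta\sup_C\|U(x-x_C)\|$, which is $O(\delta\sqrt d)$ by (\ref{eq:net}).

For (\ref{eq:c2}), let $u=G_{d'}x_C/\|G_{d'}x_C\|$. Then
\[\|G_{d'}x\|\geq\la u,G_{d'}x\ra=\|G_{d'}x_C\|\la x_C,x\ra+\la g^\perp,x-x_C\ra\;,\]
where $g^\perp$ is a standard Gaussian vector of the hyperplane orthogonal to $x_C$. The supremum of the last term over $C$ has mean at least $w(C)-r_C$. Gaussian concentration gives (\ref{eq:c2}), and also (\ref{eq:c3}).

For $b\in\{0,\delta,2\delta,\dots\}$, let $T_b$ be the set of the points $x_C$ with $w(C)/\sqrt{d'}\in[b,b+\delta)$. Only boundedly many of these sets are non-empty. Put $\gamma_b=\gamma_{d'}(T_b)\leq\gamma$. By (\ref{eq:c2}) and concentration, for large $d$,
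\begin{equation}\label{eq:groups}
\sqrt{1+\gamma_b}+b\leq\sqrt{1+\gamma}+\omega\;,\qquad\text{and hence}\qquad\gamma_b+2b\leq\gamma+\omega\;.
\end{equation}
We apply (\ref{eq:trunc}) to each $T_b$, with $\eta=\delta$ and a large truncation level $L'$.

\medskip\noindent\textbf{The upper bound.}
Since $(|z|-L')_+\leq z^2/(4L')$, we have
\[N_L(y)\leq\|[y]_{L'}\|+\frac{L\|y\|^2}{4L'\sqrt d}\;.\]
By (\ref{eq:net}), $\sup_T\|Ux\|=O(\sqrt d)$ with probability $1-o(1)$. Take $L'\geq L/\delta$. For $x\in C$ with $x_C\in T_b$, (\ref{eq:trunc}) and (\ref{eq:c1}) give $N_L(Ux)/\sqrt d\leq\sqrt{1+\gamma_b}+b+\omega$. Now (a) follows from (\ref{eq:groups}).

\medskip\noindent\textbf{The lower bound.}
By (\ref{eq:trunc}), $v=[Ux_C]_{L'}$ satisfies $\|v\|^2\geq(1-\gamma_b-3\delta)d\geq d/4$. So $u=v/\|v\|$ satisfies $\|u\|_\infty\leq2L'/\sqrt d$, and $\la u,Ux_C\ra\geq\|v\|$. Using (\ref{eq:c1}) with $2L'$ in place of $L$, we get for $x\in C$
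\[\|Ux\|/\sqrt d\geq\sqrt{1-\gamma_b}-b-\omega\;.\]
By (\ref{eq:groups}), the right-hand side is positive, and its square is at least $1-\gamma-\omega$. This proves (b).

\medskip\noindent\textbf{The converse to Gordon's inequality.}
Take $P$ Gaussian, $\kappa=1$ and $d=k$. If $w(T)>3\sqrt d$, the claim follows from $1+\gamma\geq w(T)^2/d$. Otherwise (\ref{eq:c3}) and concentration give $w(T)/\sqrt d\leq\max_b\big(w(T_b)/\sqrt d+b\big)+\omega$. By (\ref{eq:lin}) and (\ref{eq:groups}), for large $d$,
\[2w(T)/\sqrt d-c_0\leq\max_b(\gamma_b+2b)+\omega\leq\gamma+\omega\;.\qedhere\]
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}\label{sec:spikes}

By concentration, the hypothesis gives $\gamma=\gamma_{d'}(T)\leq\epsilon+o(1)$. Also $w(T)\leq\E\sup_T\|G_{d'}x\|\leq3\sqrt d$. The lower bound on $\|Ax\|^2$ is thus Lemma~\ref{lem:all}(b). For the upper bound, we must show that a few very large coordinates of $Ux$ cannot help. Fix a small $\delta>0$, keep the notation $\omega$, and let $N=N_L$ with $L=\delta^{-2}$.

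\medskip\noindent\textbf{The level sets of $N$ are thin.}
For $t\in\{0,\delta,2\delta,\dots\}$ with $t\leq1+\gamma-\delta$, let $T(t)=\{x\in T:N(Ux)^2\geq td\}$. We claim that, when this set is non-empty,
\begin{equation}\label{eq:thin}
w(T(t))^2\leq(\gamma+c_0)(1+\gamma-t)\,d'+o_\P(d)\;.
\end{equation}
Let $k=\lceil(1+\gamma-t)d'/(\gamma+c_0)\rceil$, which is of order $d$, and take $U$, $G_k$ and $G_{d'}$ independent. Condition on $G_k$. With probability $1-o(1)$, $T$ splits into boundedly many slices on which $\|G_kx\|^2/d$ is constant up to any prescribed error. Applying Lemma~\ref{lem:all}(a) to each slice gives
\begin{align*}
\sup_{x\in T}\Big(\frac{d'}dN(Ux)^2+\|G_kx\|^2\Big)&\leq\E\Big[\sup_{x\in T}\big(\|G_{d'}x\|^2+\|G_kx\|^2\big)\,\Big|\,G_k\Big]+o_\P(d)\\
&\leq(d'+k)(1+\gamma)+o_\P(d)\;.
\end{align*}
The last step uses concentration and $\gamma_{d'+k}(T)\leq\gamma$.

Now condition on $U$ instead. By Proposition~\ref{prop:converse} applied to $T(t)$, the same supremum is at least
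\[td'+(1-c_0)k+2\sqrt k\,w(T(t))-o_\P(d)\;.\]
Comparing the two bounds yields $2\sqrt k\,w(T(t))\leq2(\gamma+c_0)k+o_\P(d)$, which is (\ref{eq:thin}).

\medskip\noindent\textbf{The contribution of a few rows.}
For a set $S$ of $\lceil\delta d\rceil$ rows, regard $U_{S^c}x$ as a vector of $\R^d$ that vanishes on $S$. The set
\[T_S(t)=\{x\in T:N(U_{S^c}x)^2\geq td\}\]
is independent of $U_S$ and is contained in $T(t)$. Apply (\ref{eq:net}) to it, conditionally on $U_{S^c}$. Take a union bound over $t$ and over the $e^{\omega d}$ choices of $S$. With probability $1-o(1)$, for all $S$, all $t$ and all $x\in T_S(t)$,
\begin{equation}\label{eq:few}
\frac{\|U_Sx\|^2}d\leq\frac{\pi\kappa}{2d}\,w(T(t))^2+\omega\leq1+\gamma-t+\omega\;.
\end{equation}
The second inequality uses (\ref{eq:thin}), $\kappa d'\leq d$, and $\frac\pi2(\gamma+c_0)\leq\frac\pi2\times0.636+o(1)<1$.

\medskip\noindent\textbf{Conclusion.}
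Let $x\in T$, and let $S$ index the $\lceil\delta d\rceil$ largest coordinates of $Ux$ in absolute value. Since $\sup_T\|Ux\|=O(\sqrt d)$ with probability $1-o(1)$, the vector $y=U_{S^c}x$ satisfies $\|y\|_\infty=O(\delta^{-1/2})$. Either $y/\|y\|$ is allowed in the definition of $N$, or $\|y\|=O(\delta^{3/2}\sqrt d)$. In both cases $\|y\|^2\leq N(y)^2+\omega d$.

Let $t$ be the largest multiple of $\delta$ not exceeding $\min\{N(y)^2/d,\,1+\gamma-\delta\}$. Then $x\in T_S(t)$. By Lemma~\ref{lem:all}(a) and $N(y)\leq N(Ux)$, we also have $N(y)^2/d\leq t+3\delta$. Together with (\ref{eq:few}), this gives
\[\|Ax\|^2=\frac{\|y\|^2+\|U_Sx\|^2}d\leq1+\gamma+\omega\]
for all $x\in T$, with probability $1-o(1)$. Choosing $\delta$ small in terms of $\eta$ and $\kappa$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $n=\lfloor e^{ad}\rfloor$, with $a>0$ fixed and $d\to\infty$.

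Take first $T=\{e_1,\dots,e_n\}$. The columns of $A$ are independent, so by Cram\'er's theorem $\max_j\|Ae_j\|^2-1$ converges in probability. As $a\to0$, its limit is $\sqrt{2(\E X^4-1)a}+o(\sqrt a)$. For the Gaussian projection with $\lfloor d/\kappa\rfloor$ rows, the limit is $\sqrt{4\kappa a}+o(\sqrt a)$. This gives the first condition.

Let $\Psi(\lambda)=\E\Lambda(\lambda X)$, and suppose that $\Psi(\lambda)>\sigma^2\lambda^2/2$ for some $\lambda$ and some $\sigma>\sqrt\kappa$. We treat $\lambda>0$; for $\lambda<0$, change the sign of $\varrho$ below. Put $t=\Psi'(\lambda)>0$ and $a=t^2/(2\sigma^2)$. The Legendre transform of $\Psi$ satisfies
\[\Psi^*(t)=\lambda t-\Psi(\lambda)<\lambda t-\sigma^2\lambda^2/2\leq a\;.\]
For a small $\varrho>0$, let $T=\{(e_0+\varrho e_j)/\sqrt{1+\varrho^2}:1\leq j\leq n\}$, and let $u_0,\dots,u_n$ be the columns of $U$.

Given $u_0$, the variables $\la u_0,u_j\ra$ are iid. By the law of large numbers, their log-Laplace transform divided by $d$ converges to $\Psi$. The G\"artner-Ellis theorem and $\Psi^*(t)<a$ then give $\max_j\la u_0,u_j\ra/d\geq t-o_\P(1)$. Hence
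\[\sup_{x\in T}\|Ax\|^2\geq\frac{1+2\varrho\sigma\sqrt{2a}}{1+\varrho^2}-o_\P(1)\;.\]
On the other hand, $w(T)\leq\varrho\sqrt{2ad}$. By Gordon's inequality, the Gaussian projection with $\lfloor d/\kappa\rfloor$ rows satisfies $\sup_T\|Gx\|^2\leq(1+\varrho\sqrt{2\kappa a})^2+o_\P(1)$. Since $\sigma>\sqrt\kappa$, these bounds contradict the implication in Theorem~\ref{thm:main} when $\varrho$ is small.\qed

\end{document}
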